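# Square-Root Acceleration of Unknown Client Participation in Federated Learning is Attainable

Claude

*Autonomous unpublished manuscript*

## Abstract

Client participation in Federated Learning (FL) can be modeled by random stochastic matrices. Their mean has spectral gap $p$, the smallest participation probability, and push-pull methods pay $1/p$ rounds per digit of accuracy. On a fixed network, Chebyshev acceleration replaces a spectral gap by its square root. We determine how far this is possible when the matrices are random and their mean is unknown. For $N$ independent clients and relative error $e^{-\ell}$, participation costs
$$\Theta\Big(\frac{\ell}{\sqrt p}+\frac{\ell}{p}\min\Big\{1,\frac{\ell}{\log N}\Big\}\Big)$$
rounds. The lower bound holds for every algorithm. The upper bound is attained by **FACET**, Federated Acceleration via Chebyshev Extrapolation of Tracking. When $N$ is at least a fixed power of the condition number, FACET pays this cost additively on top of Nesterov's rate, even under unknown reversible Markov participation. For independent rounds and $\ell=o(\log N)$ we also find the leading constant. In particular, $R$ rounds can be fully accelerated exactly when $N\ge 4^{(1-o(1))R}$.

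## 1 Introduction

In cross-device FL the clients are numerous, and each appears at its own unknown rate. The server must nevertheless minimize the unweighted loss
$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$

Ying, Li and Yang [1] describe participation by stochastic matrices on a time-varying star graph. From this description they derive FOCUS, a push-pull method that converges exactly without learning the participation probabilities. Its guarantee requires at least order $\log(1/\epsilon)/p$ rounds. This seems unavoidable, since a rare client takes $1/p$ rounds to appear even once. The matrix view suggests otherwise: $p$ is a spectral gap, and decentralized methods routinely take the square root of a spectral gap.

> **Question:** *Can client participation be Chebyshev-accelerated when the participation probabilities are unknown?*

It can, up to a limit set by the size of the population. Write $\ell=\log(1/\epsilon)$, let $\kappa$ be the condition number, and put
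$$\Phi=\frac{\ell}{\sqrt p}+\frac{\ell}{p}\min\Big\{1,\frac{\ell}{\log N}\Big\}.$$
We make the following contributions.

- We construct signed aggregation weights that remove participation bias before most rare clients have appeared. The resulting method covers strongly convex, Polyak–Łojasiewicz (PL) and nonconvex losses, with no bounded-heterogeneity assumption (Theorem 1).
- With restarts, it converges exactly and needs $O(\sqrt\kappa\,\ell+\Phi)$ rounds. Every algorithm needs $\Omega(\Phi)$ rounds, even if clients upload their whole loss functions (Theorem 2).
- We compute the optimal round count up to a factor $1+o(1)$, which locates the population threshold for full acceleration (Theorem 3).
- We show that nonnegative weights, correlated clients and irreversible schedules each rule out acceleration (Proposition 4).

| Accuracy | Rounds in the FOCUS guarantee | Participation cost of FACET | Every algorithm |
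|---|---|---|---|
| $\ell\le\sqrt p\log N$ | $\Omega(\ell/p)$ | $O(\ell/\sqrt p)$ | $\Omega(\ell/\sqrt p)$ |
| $\sqrt p\log N\le\ell\le\log N$ | $\Omega(\ell/p)$ | $O(\ell^2/(p\log N))$ | $\Omega(\ell^2/(p\log N))$ |
| $\ell\ge\log N$ | $\Omega(\ell/p)$ | $O(\ell/p)$ | $\Omega(\ell/p)$ |

*Table 1: Round counts for independent clients, under the conditions of Theorem 2.*

## 2 Related Work

**Unknown participation.** MIFA [2] and FOCUS [1] reuse a client's gradient until that client returns. FedAU [3] builds weights from truncated gaps between visits, and FedAWE [4] multiplies an update by the latest gap. Recent work treats nonstationary availability [5] and gradient reuse under Markov sampling [6]. The bounds in this line of work grow at least linearly with the waiting time when a constant fraction of the clients is rare. Our gap weights are signed combinations of the truncated gaps of [3].

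**Chebyshev acceleration.** The square root of the spectral gap is optimal on static undirected networks [7] and unattainable on adversarially changing ones [8]. Slowly varying networks are studied in [9]. Our graph can change completely in every round, and its mean is unknown.

**Estimating the unseen.** The closest mathematics comes from statistics. Signed extrapolation to unseen species goes back to Good and Toulmin [10]. Wu and Yang [11] show that a support size can be estimated to within $\epsilon k$ from $\Theta(k\log^2(1/\epsilon)/\log k)$ samples, when all masses are at least $1/k$. The middle row of Table 1 has this form. We borrow their pairing of Chebyshev polynomials with moment-matching priors.

For learning a population of coin biases, [12, 13] find a change of regime at $\log N$ tosses per coin, and [13] bounds the Bernstein coefficients of Chebyshev polynomials. We control these coefficients through the beta-binomial diagonalization in [14]. The works [10–13] estimate a fixed quantity from independent draws. Our setting adds adaptively chosen gradients and temporal dependence, and we determine the exact crossover between the two regimes.

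## 3 Push Matrices, Polynomials, and Unknown Client Participation

Let $S_r$ be the set of clients present in round $r$. The column-stochastic push matrix $C(S_r)$ of [1] moves the mass of each client in $S_r$ to the server. Suppose client $i$ starts with a vector $v_i$ and appears with probability $p_i\ge p$ in each round. With the model frozen, the FOCUS tracker satisfies
$$\mathbb E\,y_R=\sum_i\big(1-(1-p_i)^R\big)v_i. \tag{1}$$
The numbers $1-p_i$ are the nontrivial eigenvalues of $\mathbb E\,C(S_r)$. Tracking is therefore a power iteration, with residual polynomial $(1-q)^R$.

For a small example, take $R=2$ and $p=1/4$. The tracker gives weight one to every client it has seen, and its worst bias is $9/16$. Now give weight $80/41$ to a client seen once and $32/41$ to a client seen twice. The expected weight is then within $9/41$ of one for every $p_i\in[1/4,1]$.

These weights come from the Chebyshev polynomials $\mathsf T_K$. Define
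$$Q_{K,p}(q)=\beta_K(p)\,\mathsf T_K\Big(\frac{1+p-2q}{1-p}\Big),\qquad \beta_K(p)=\frac1{\cosh K\omega},\qquad \omega=\log\frac{1+\sqrt p}{1-\sqrt p}.$$
Then $Q_{K,p}(0)=1$. Also $|Q_{K,p}|\le1$ on $[0,1]$ and $|Q_{K,p}|\le\beta_K(p)$ on $[p,1]$. Since $\omega\ge2\sqrt p$,
$$e^{-K\omega}\le\beta_K(p)\le2e^{-2K\sqrt p}. \tag{2}$$

### 3.1 Participation Modeling

**Assumption 1 (Unknown Reversible Participation).** Each client follows its own stationary, reversible, finite Markov chain, and participates when the chain is in an active set. The chains are independent. For a known $p\in(0,1/2]$:

- (a) from every state, the expected number of rounds until the next participation is at most $1/p$;
- (b) after $\lceil1/p\rceil$ steps, the laws started from any two states are within $1/e$ in total variation.

The chains and their states are hidden from both the server and the clients. Participation is observed from round 1 onward.

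Condition (b) is used only for restarts. The assumption includes the following cases.

**Case 1: Independent Rounds.** Client $i$ appears with an unknown probability $p_i\in[p,1]$, independently in each round. This is the active participation model of [1].

**Case 2: Last-Round Dependence.** The probability takes one of two unknown values in $[p,1]$, according to the client's status in the previous round. Every stationary two-state chain is reversible. This case lies outside the analysis of [1].

**Case 3: Hidden States.** Availability is driven by a reversible chain with any number of states.

## 4 From Tracking to Extrapolation: FACET

### 4.1 Two Weight Rules

A weight rule has a *warm-up*, during which clients only record their own participation. It also has a *window* of $D$ rounds for each gradient query. A client that appears in a window multiplies its gradient by a weight $w$ computed from its own record.

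**Gap weights (all cases).** Choose a degree $K$ and an even integer $b$. Let $p_b=1-(1-p)^b$ and expand $Q_{K,p_b}(1-z)=\sum_{j=0}^Ka_jz^j$. Let $G$ be the number of rounds since the client last participated, with $G=\infty$ if it never has. Set
$$w=\sum_{j=0}^K a_j\min\{G,\,1+jb\}. \tag{3}$$
The warm-up lasts $Kb$ rounds. If there are $J$ queries, the window is $D=\lceil b/J\rceil$.

**Count weights (Case 1).** Choose $1\le K\le M$, and let $B_n(q)=\binom Mnq^n(1-q)^{M-n}$. Define $c(0),\dots,c(M)$ by
$$\sum_nc(n)B_n(q)=1-Q_{K,p}(q),$$
so that $c(0)=0$. The warm-up lasts $M-1$ rounds, and $D=1$. A client that appeared $n$ times during the warm-up uses
$$w=\frac{M}{n+1}\,c(n+1). \tag{4}$$

### 4.2 Turning the Weights into an FL Algorithm

The weights are accurate only on average, so a query point must not depend on the weights used to evaluate it. We ensure this by assigning each client to at most one query. The assignment has no effect on whether the client appears.

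**Algorithm 1: FACET**

1. Choose a tolerance $\alpha$, a number of queries $J$, a momentum $\gamma$ and a weight rule. Set $z_0=x_0$.
2. Draw disjoint, uniformly random cohorts $A_0,\dots,A_{J-1}$, each of size $m=\lfloor\alpha N/J\rfloor$.
3. Run the warm-up.
4. For $t=0,\dots,J-1$:
   - For $D$ rounds, each participating client in $A_t$ pulls $z_t$ and pushes $w\nabla f_i(z_t)$.
   - The server sets $g_t$ to the sum of these messages divided by $mD$.
   - It updates $x_{t+1}=z_t-g_t/L$ and $z_{t+1}=x_{t+1}+\gamma(x_{t+1}-x_t)$.

For exact convergence we recenter the losses, as in SVRG [15]. One *restart epoch* from an anchor $\tilde x$ has four steps.

1. Wait $\lceil2\log N\rceil\lceil1/p\rceil$ rounds.
2. For $1+\lceil2\log N/p\rceil$ rounds, collect $\nabla F(\tilde x)$, with each client pushing once.
3. Run Algorithm 1 from $\tilde x$ on $\tilde f_i(x)=f_i(x)-\langle\nabla f_i(\tilde x)-\nabla F(\tilde x),x\rangle$. Use the strongly convex parameters of Theorem 1 with accuracy $N^{-1/80}$.
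4. Collect the full gradient at the output as in step 2. The output becomes the anchor if both collections reached all $N$ clients and the gradient norm decreased.

## 5 Performance Analysis

This section states the guarantees. Their proofs are in the appendices.

**Assumption 2 (Smoothness).** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3 (Strong Convexity).** Each $f_i$ is $\mu$-strongly convex.

**Assumption 4 (PL Condition).** $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^\star)$ for all $x$.

We take $\kappa=L/\mu\ge2$, enlarging $L$ if needed. Errors are measured relative to
$$\Delta=F(x_0)-\underline F,\qquad \underline F=\frac1N\sum_i\inf f_i.$$
For nonnegative losses, $\Delta\le F(x_0)$.

**Theorem 1.** *Let Assumptions 1(a) and 2 hold, and let $\epsilon\in(0,1)$. Choose $\alpha,J,\gamma$ as below, and suppose $N\ge\alpha^{-20}$. With suitable gap weights, FACET uses at most*
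$$J+\frac{10\log(1/\alpha)}{\sqrt p}+\frac{20\log^2(1/\alpha)}{p\log N}$$
*rounds and has the following guarantees.*

- ***Strongly convex.*** *Under Assumption 3, take $\alpha=\epsilon/(40000\kappa^3)$, $J=\lceil\sqrt\kappa\log(8/\epsilon)\rceil$ and $\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then $\mathbb EF(x_J)-F^\star\le\epsilon\Delta$.*
- ***PL condition.*** *Under Assumption 4, take $\alpha=\epsilon/(60\kappa)$, $J=\lceil2\kappa\log(2/\epsilon)\rceil$ and $\gamma=0$. Then $\mathbb EF(x_J)-F^\star\le\epsilon\Delta$.*
- ***General nonconvex.*** *Take $\alpha=\epsilon/150$, $J=\lceil4/\epsilon\rceil$ and $\gamma=0$. Then $\frac1J\sum_{t<J}\mathbb E\|\nabla F(x_t)\|^2\le\epsilon L\Delta$.*

For lower bounds, an algorithm may output any randomized function of the participation record and of the entire losses of the clients that appeared. Let $R^\star$ be the least number of rounds in which some algorithm guarantees $\mathbb EF(\hat x)-F^\star\le\epsilon\Delta$ on all Case 1 instances satisfying Assumptions 2 and 3.

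**Theorem 2.** *There is an absolute constant $c_0$ such that the following hold whenever $N\ge\kappa^{c_0}$ and $\epsilon\le1/(c_0\kappa)$.*

- ***Upper bound.*** *Under Assumptions 1–3, FACET reaches expected error $\epsilon\Delta$ in $O(\sqrt\kappa\,\ell+\Phi)$ rounds, using restarts if $\epsilon<N^{-1/80}$.*
- ***Lower bound.*** *$R^\star=\Omega(\Phi)$.*

To state the leading constant, let $h(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$ and
$$\mathcal R(K,\Lambda)=\min\{R\in[K,\infty):\ R\,h(K/R)\le\Lambda\}.$$

**Theorem 3.** *Consider any sequence of parameters with $\epsilon\to0$, $\ell=o(\log N)$, $\log\kappa=o(\ell)$ and $\kappa p\to0$. Put $K_\epsilon=\ell/(4\sqrt p)$. Then*
$$R^\star=(1+o(1))\,\mathcal R(K_\epsilon,\log N).$$
*FACET with count weights attains this value, with rounds grouped into blocks when $p$ is very small. In particular:*

- *$R^\star\sim K_\epsilon$ if and only if $N\ge4^{(1-o(1))K_\epsilon}$.*
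- *$R^\star\sim\ell^2/(16\,p\log N)$ if $K_\epsilon/\log N\to\infty$.*

**Remark.** The term $\sqrt\kappa\,\ell$ is what Nesterov's method needs under full participation. It is at most $\Phi$ when $\kappa\le1/p$.

If the $p_i$ were known in Case 1, the weights $1/p_i$ would satisfy Lemma 4 once $N\ge2/(p\alpha^3)$, and $J$ rounds would suffice. For such populations, $\Phi$ is entirely the price of not knowing the probabilities.

**Numerical Illustration.** For plain averaging in Case 1 the constants are moderate. Let $n_i$ be the number of appearances of client $i$ in $M$ rounds. By Lemma 3, the estimate $\hat v=\frac1N\sum_ic(n_i)v_i$ of the mean $\bar v$ satisfies
$$\mathbb E\|\hat v-\bar v\|^2\le\Big(\beta_K(p)^2+\frac{4K+1}{N\rho_K}\Big)\frac1N\sum_i\|v_i\|^2,\qquad \rho_K=\binom{2M}{M+K}\Big/\binom{2M}M .$$
Take $N=10^8$, $p=0.01$, $M=100$ and $K=25$. The factor in parentheses is then below $10^{-3}$. The worst squared relative bias of the tracker (1) is $0.134$ after these 100 rounds, and it reaches $10^{-3}$ only after 344 rounds.

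### 5.1 Why Can FACET Finish Before the Rare Clients Appear?

Fix $\epsilon$ and $\kappa$, and let $p\to0$ and $N\to\infty$. Theorem 1 then uses $o(1/p)$ rounds, so almost every client of rate $p$ is absent throughout. The few that appear stand in for the others. No individual probability is learned, because each weight only has to have expectation close to one. Raising the degree improves this expectation but inflates the variance, and the population must average that variance away.

The mechanism needs signed weights, independent clients and a real spectrum.

**Proposition 4.** *Consider estimating the mean of $v_1,\dots,v_N\in[-1,1]$ in $R\le1/(8p)$ rounds. For every $N$, the worst-case mean squared error is at least $1/100$ in each of the following settings.*

1. *Case 1 holds and the estimate is $\sum_iW_iv_i$. The $W_i\ge0$ depend only on the participation record and vanish for unseen clients.*
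2. *Rounds are independent and $p_i\ge p$, but clients may be correlated.*
3. *Assumption 1(a) holds, except that the chains need not be reversible.*

Part 1 covers every product of nonnegative mixing matrices chosen from the participation record.

## 6 Conclusion

The spectral gap of unknown participation can be replaced by its square root for about $\log_4N$ rounds. The gain then fades, and it disappears once the error is polynomially small in $N$. The dependence on $1/p$ in exact methods is therefore necessary in their final phase and avoidable before it.

**Limitations.** The optimization guarantees need a very large population, and we have not optimized the exponents. We assume exact gradients and report no experiments. The lower bounds assume that clients bring no participation logs from before training.

**Future Works.** The leading constant remains open for Markov participation and for $\ell\asymp\log N$. A practical method would also need to reuse clients across queries.

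# Appendix

## A Conventions and Useful Observations

Throughout, $\Lambda=\log N$. For $p\le1/2$ we have $2\sqrt p\le\omega\le3\sqrt p$ and $1-p\ge e^{-2p}$.

Since $h(t)=\sum_{k\ge1}t^{2k}/(k(2k-1))$, the ratio $h(t)/t^2$ increases from $1$ to $\log4$ on $(0,1]$. Hence
$$\max\{K,K^2/\Lambda\}\le\mathcal R(K,\Lambda)\le\max\{K,(\log4)K^2/\Lambda\}, \tag{5}$$
and $\mathcal R\sim K^2/\Lambda$ when $K/\Lambda\to\infty$.

The function $\mathcal R$ is homogeneous of degree one, increasing in $K$ and nonincreasing in $\Lambda$. Monotonicity of $h(t)/t^2$ also gives $\mathcal R(K,\Lambda/a)\le a\mathcal R(K,\Lambda)$ for $a\ge1$. So changing either argument by a factor $1+o(1)$ changes $\mathcal R$ by a factor $1+o(1)$.

For a given $M$, let $\rho_j=\binom{2M}{M+j}/\binom{2M}M$. This is nonincreasing in $j\ge0$ and vanishes for $j>M$. The entropy bounds on binomial coefficients give
$$|\log\rho_j+Mh(j/M)|\le\log(2M+1),\qquad 0\le j\le M. \tag{6}$$

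Let $q$ have the arcsine law $\mathrm{Beta}(1/2,1/2)$, and let $n\mid q\sim\mathrm{Bin}(M,q)$. Write $\pi_n$ for the marginal law of $n$, and set $t_j(q)=\mathsf T_j(1-2q)$. The next lemma is a case of the diagonalization in [14].

**Lemma 1.** *If $\sum_na(n)B_n=\sum_{j\le k}\phi_jt_j$ with $k\le M$, then $a$ agrees with a polynomial in $n$ of degree at most $k$, and*
$$\sum_n\pi_na(n)^2=\phi_0^2+\frac12\sum_{j=1}^k\frac{\phi_j^2}{\rho_j}.$$

*Proof.* The map $\mathcal Ba=\sum_na(n)B_n$ is a bijection onto the polynomials of degree at most $M$. Its adjoint is conditional expectation given $n$, so
$$(\mathcal B^*q^j)(n)=\frac{(n+\frac12)\cdots(n+j-\frac12)}{(M+1)\cdots(M+j)}.$$
The $j$-th factorial moment of $\mathrm{Bin}(M,q)$ is $M(M-1)\cdots(M-j+1)q^j$. Thus $\mathcal B\mathcal B^*q^j$ equals $\rho_jq^j$ plus terms of lower degree.

A self-adjoint operator that does not raise degrees has the orthogonal polynomials as eigenfunctions. Therefore $\mathcal B\mathcal B^*t_j=\rho_jt_j$ and $a=\sum_j(\phi_j/\rho_j)\mathcal B^*t_j$. Both claims follow, since $\|t_0\|^2=1$ and $\|t_j\|^2=1/2$ for $j\ge1$. ∎

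## B Moments of the Weights

Let $I_r$ indicate that a given client participates in round $r$. Its total weight in a window is $W=\frac1D\sum_rI_rw_r$, summed over that window. This depends only on the client's own record.

**Lemma 2 (Gap Weights).** *Under Assumption 1(a), the weights (3) satisfy*
$$|\mathbb EW-1|\le\beta_K(p_b),\qquad |W|\le6^K(KJ+1).$$

*Proof.* Let $\psi(n)$ be the probability of being absent in $n$ given consecutive rounds, with $\psi(0)=1$. Stationarity gives a truncated form of Kac's identity: for $r\ge n$,
$$\mathbb E[I_r\min\{G,n\}]=\sum_{k=0}^{n-1}\mathbb P(I_r=1,\ I_{r-1}=\dots=I_{r-k}=0)=\sum_{k=0}^{n-1}\big(\psi(k)-\psi(k+1)\big)=1-\psi(n).$$

Discard states of zero stationary mass, and let $P_0$ be the transition matrix restricted to the inactive states. The vector $H$ of expected waiting times is positive and satisfies $P_0H=H-\mathbf 1\le(1-p)H$. So $P_0$ has spectral radius at most $1-p$. By reversibility, $P_0$ is self-adjoint for the stationary inner product. Hence
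$$\psi(1+k)=\langle\mathbf 1,P_0^k\mathbf 1\rangle=\int\lambda^k\,d\nu(\lambda)\le(1-p)^k, \tag{7}$$
where $\nu$ is a nonnegative measure of mass at most one on $[-(1-p),1-p]$. Since $\sum_ja_j=1$,
$$\mathbb EW=1-\sum_ja_j\psi(1+jb)=1-\int Q_{K,p_b}(1-\lambda^b)\,d\nu(\lambda).$$
As $b$ is even, $1-\lambda^b\in[p_b,1]$. This proves the first claim.

All roots of $\sum_ja_jz^j$ are positive, so its coefficients alternate in sign. Using $x^K\le\mathsf T_K(x)\le(2x)^K$ for $x\ge1$,
$$\sum_j|a_j|=|Q_{K,p_b}(2)|\le\Big(\frac{2(3-p_b)}{1+p_b}\Big)^K\le6^K.$$
Within a window, the first truncated gap is at most $1+Kb$, and the later gaps sum to at most $D-1$. Therefore $|W|\le6^K(Kb+D)/D\le6^K(KJ+1)$. ∎

**Lemma 3 (Count Weights).** *For $n\sim\mathrm{Bin}(M,q)$ and every $q\in[0,1]$,*
$$\mathbb E(1-c(n))^2\le(4K+1)/\rho_K.$$
*In Case 1, the weights (4) satisfy $|\mathbb EW-1|\le\beta_K(p)$ and $\mathbb EW^2\le20M^2/\rho_K$.*

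*Proof.* Apply Lemma 1 to $a=1-c$, for which $\mathcal Ba=Q_{K,p}$. It shows that $V(q)=\mathbb E\,a(n)^2$ is a nonnegative polynomial of degree at most $2K$. Its arcsine mean is at most $\|Q_{K,p}\|^2/\rho_K\le1/\rho_K$. Each nonconstant Chebyshev coefficient of a nonnegative function has absolute value at most twice the mean. Thus $V\le(4K+1)/\rho_K$.

With $q=p_i$, the weight $W$ equals $Mc(k)/k$ on an event of probability
$$q\binom{M-1}{k-1}q^{k-1}(1-q)^{M-k}=\frac kMB_k(q),\qquad 1\le k\le M,$$
and is zero otherwise. Hence $\mathbb EW=1-Q_{K,p}(q)$, and
$$\mathbb EW^2\le M\sum_kc(k)^2B_k(q)\le M\big(2+2V(q)\big)\le20M^2/\rho_K. \qquad∎$$

## C Proof of Theorem 1

### C.1 Gradient Error Lemma

Write $e_t=g_t-\nabla F(z_t)$.

**Lemma 4.** *Let $\alpha\le1/2$, $J\le1/\alpha$ and $\alpha^2N\ge1$. Suppose that for every client and window,*
$$|\mathbb EW-1|^2\le\alpha,\qquad \mathbb EW^2\le\alpha^3N/2. \tag{8}$$
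*Then $\mathbb E\|e_t\|^2\le30\alpha L\,\mathbb E[F(z_t)-\underline F]$.*

*Proof.* Condition on the earlier cohorts and on the full records of their members. This fixes $z_t$ and the union $U$ of those cohorts, with $|U|\le\alpha N$. The records of the other $N'=N-|U|$ clients remain independent and keep their original laws. The cohort $A_t$ is a uniform subset of these clients.

Put $u_i=\nabla f_i(z_t)$ and $\zeta^2=\frac1N\sum_i\|u_i\|^2$. Then $g_t=\frac1m\sum_{i\in A_t}W_iu_i$. Its conditional bias is $\frac1N\sum_i\chi_iu_i$, where $\chi_i=-1$ on $U$, and off $U$,
$$|\chi_i|=\Big|\frac N{N'}\mathbb EW_i-1\Big|\le2\sqrt\alpha+2\alpha.$$
By Cauchy–Schwarz, the squared bias is at most $(\alpha+8\alpha+8\alpha^2)\zeta^2\le13\alpha\zeta^2$.

For the variance, condition further on $A_t$ and apply the law of total variance. A sample mean has no larger variance without replacement than with replacement. Since $m\ge\alpha^2N/2$, the variance is at most
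$$\frac1{mN'}\sum_{i\notin U}\big(\operatorname{Var}W_i+(\mathbb EW_i)^2\big)\|u_i\|^2\le2\alpha\zeta^2.$$
Finally, smoothness gives $\|u_i\|^2\le2L(f_i(z_t)-\inf f_i)$, so $\zeta^2\le2L(F(z_t)-\underline F)$. ∎

### C.2 Choice of Parameters

Let $\ell_\alpha=\log(1/\alpha)$. In all three cases, $J\le1/\alpha$ and $2\le\ell_\alpha\le\Lambda/20$. Take
$$K=\min\{\lceil\ell_\alpha/\sqrt p\rceil,\lfloor\Lambda/8\rfloor\},\qquad b=2\lceil\ell_\alpha^2/(2pK^2)\rceil .$$
Since $\Lambda\ge40$, we have $\lfloor\Lambda/8\rfloor\ge\Lambda/10$, and so $K\ge\ell_\alpha$. Together with $p_b\ge\frac12\min\{bp,1\}$, this gives $K\sqrt{p_b}\ge\ell_\alpha/2$. By (2), $\beta_K(p_b)^2\le4\alpha^2\le\alpha$.

Lemma 2 and $KJ+1\le2^KJ$ give
$$W^2\le144^K/\alpha^2\le N^{5/8}/\alpha^2\le\alpha^3N/2.$$
Thus (8) holds. The number of rounds is
$$Kb+JD\le(K+1)b+J\le J+4K+\frac{2\ell_\alpha^2}{pK}\le J+\frac{10\ell_\alpha}{\sqrt p}+\frac{20\ell_\alpha^2}{p\Lambda}.$$

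### C.3 Strong Convexity

We use Proposition 4 of [16]. For an $L$-smooth, $\mu$-strongly convex $F$, our momentum $\gamma$ and arbitrary gradient errors, it states that
$$\sqrt{F(x_k)-F^\star}\le\lambda^k\sqrt{2(F(x_0)-F^\star)}+\sqrt{2/\mu}\sum_{t<k}\lambda^{k-1-t}\|e_t\|,\qquad\lambda=(1-\kappa^{-1/2})^{1/2}.$$

Both $F(x_0)-F^\star$ and $F^\star-\underline F$ are at most $\Delta$. Suppose inductively that $\mathbb EF(x_t)-F^\star\le4\Delta$ for all $t<k$. For these $t$ we get $\mathbb E\|x_t-x^\star\|^2\le8\Delta/\mu$, and hence $\mathbb E\|z_t-x^\star\|^2\le72\Delta/\mu$. So $\mathbb EF(z_t)-\underline F\le37\kappa\Delta$, and Lemma 4 gives $\mathbb E\|e_t\|^2\le1110\alpha L\kappa\Delta$.

By Minkowski's inequality and $1/(1-\lambda)\le2\sqrt\kappa$,
$$\sqrt{\mathbb EF(x_k)-F^\star}\le\lambda^k\sqrt{2\Delta}+\sqrt{8880\,\alpha\kappa^3\Delta}\le\lambda^k\sqrt{2\Delta}+\tfrac12\sqrt{\epsilon\Delta}.$$
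The right side is at most $2\sqrt\Delta$, which closes the induction. At $k=J$ it is at most $\sqrt{\epsilon\Delta}$.

### C.4 PL Condition and General Nonconvexity

For $\gamma=0$, smoothness gives $F(x_{t+1})\le F(x_t)-\frac1{2L}\|\nabla F(x_t)\|^2+\frac1{2L}\|e_t\|^2$. By Lemma 4,
$$\mathbb E[F(x_{t+1})-\underline F]\le(1+15\alpha)\,\mathbb E[F(x_t)-\underline F]-\frac1{2L}\mathbb E\|\nabla F(x_t)\|^2. \tag{9}$$

Under the PL condition, $\Delta_t=\mathbb EF(x_t)-F^\star$ therefore satisfies
$$\Delta_{t+1}\le\Big(1-\frac1{2\kappa}\Big)\Delta_t+\frac{\epsilon\Delta}{4\kappa},$$
which gives $\Delta_J\le\epsilon\Delta$.

In the nonconvex case, $15\alpha J\le1/2$. Divide (9) by $(1+15\alpha)^{t+1}$ and sum. This gives $\sum_{t<J}\mathbb E\|\nabla F(x_t)\|^2\le2\sqrt e\,L\Delta\le\epsilon JL\Delta$. ∎

## D Lower Bounds

The hard instances are $f_i(x)=\frac\mu2(x-v_i)^2$, with $v_i=\pm1$ and $x_0=0$. Here $\Delta=\mu/2$, so the required guarantee reads $\mathbb E(\hat x-\bar v)^2\le\epsilon$.

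### D.1 Indistinguishability Lemma

**Lemma 5.** *Let $s\in(p,1]$ and $p'=p/s$. Suppose the integers $M,K\ge1$ satisfy*
$$N\,\mathbb P(\mathrm{Bin}(R,s)>M)\le\tfrac18,\qquad 128NM\rho_{K+1}\le(1-p')^M.$$
*Then any $R$-round algorithm with the guarantee above has $\epsilon\ge\beta_K(p')^2/32-1/N$.*

*Proof.* **Priors.** Write $\beta=\beta_K(p')$. Let $p'=q_0<\dots<q_K=1$ be the points where $Q_{K,p'}(q_j)=(-1)^j\beta$, and let $\mathcal L_j$ be their Lagrange polynomials. The number $\mathcal L_j(0)$ has sign $(-1)^j$. Interpolating $Q_{K,p'}$ at zero therefore gives $\beta\sum_j|\mathcal L_j(0)|=1$.

So the signed measure $\sigma=\beta\sum_j\mathcal L_j(0)\delta_{q_j}$ has total variation one and total mass $\beta$. Moreover, $\sigma'=\sigma-\beta\delta_0$ annihilates polynomials of degree at most $K$.

Let $\nu_0$ be the law of $p'+(1-p')u$, where $u$ is arcsine. For $\theta=\pm1$, draw the pairs $(q^{(i)},v_i)$ independently from
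$$\Pi_\theta(dq,v)=\tfrac14\big(\nu_0+|\sigma|+\theta v\sigma\big)(dq),\qquad v=\pm1,$$
and set $p_i=sq^{(i)}\ge p$. This is a probability law, and $\mathbb Ev_i=\theta\beta/2$.

**One client.** Toss $M$ coins of bias $q$, and reveal $v$ if there is at least one success. Given the number $k$ of successes, their positions carry no information. The probability of $k=0$ does not depend on $\theta$.

Put $\eta_k=\int B_k\,d\sigma'$. For $k\ge1$, the probabilities of the outcome $(k,v)$ under the two priors differ by $|\eta_k|/2$. Each of them is at least
$$\tfrac14\int B_k\,d\nu_0\ge\tfrac14(1-p')^M\pi_k.$$
The $\chi^2$ divergence is therefore at most $2(1-p')^{-M}X$, where $X=\sum_{k=0}^M\eta_k^2/\pi_k$.

Set $a(k)=\eta_k/\pi_k$ and expand $\mathcal Ba=\sum_j\phi_jt_j$. We have $|t_j|\le1$, and $\sigma'$ has total variation at most two. Cauchy–Schwarz and Lemma 1 give
$$X=\int\mathcal Ba\,d\sigma'\le2\sum_{K<j\le M}|\phi_j|\le2\sqrt{2X}\sqrt{M\rho_{K+1}}.$$
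Hence $X\le8M\rho_{K+1}$, and the $\chi^2$ divergence is at most $1/(8N)$.

**All clients.** Across the $N$ clients, the Kullback–Leibler divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Generate the actual record as follows. In each round, with probability $s$, a client tosses its next coin and participates on success. With probability at least $7/8$, no client uses more than $M$ coins. On that event, the output can be simulated from the experiment above and independent randomness. So the two laws of $\hat x$ are within $1/2$ in total variation, and
$$\mathbb P_+(\hat x\le0)+\mathbb P_-(\hat x\ge0)\ge\tfrac12 .$$
On the other hand, $\mathbb E_\theta(\hat x-\theta\beta/2)^2\le2(\epsilon+1/N)$. By Markov's inequality, each of the two probabilities is at most $8(\epsilon+1/N)/\beta^2$. The claim follows. ∎

### D.2 Asymptotic Form

**Lemma 6.** *Along any sequence with $p\le1/2$, $\ell\to\infty$ and $\ell=o(\Lambda)$,*
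$$R^\star\ge(1-o(1))\mathcal R_p,\qquad\text{where }\mathcal R_p=\mathcal R\big(\ell/(2\omega),\Lambda\big).$$

*Proof.* Fix $\xi\in(0,1)$ and suppose $R\le(1-\xi)\mathcal R_p$. By passing to subsequences, it suffices to reach a contradiction in each of two cases. Let $p_*=\Lambda^{-3}$.

*Suppose $p\ge p_*$.* Take $s=1$, $M=\lfloor(1-\xi)\mathcal R_p\rfloor$ and $K=\lfloor(\ell-\log65)/(2\omega)\rfloor$. The first condition of Lemma 5 is trivial.

By Appendix A, eventually $M<\mathcal R(K+1,(1+\xi/2)\Lambda)$. So either $M\le K$, or $Mh((K+1)/M)>(1+\xi/2)\Lambda$. Using (6) in the latter case, we get in both cases
$$N\rho_{K+1}\le3Me^{-\xi\Lambda/2}.$$
By (5), $\log M=O(\log\Lambda)$ and $pM=O(\ell+\ell^2/\Lambda)=o(\Lambda)$. The second condition of Lemma 5 thus holds eventually. By (2), $\beta_K(p)^2\ge65\epsilon$. Since $1/N\le\epsilon$, Lemma 5 gives $\epsilon\ge33\epsilon/32$, a contradiction.

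*Suppose $p<p_*$.* Take $s=p/p_*$, so that $p'=p_*$. Choose $K$ and $M$ as above, with $p_*$ in place of $p$ and $\xi/2$ in place of $\xi$. The second condition holds as before.

For both $p$ and $p_*$ we are in the regime $\mathcal R\sim K^2/\Lambda$. Hence $s\mathcal R_p\sim\mathcal R_{p_*}$, and eventually $\mathcal R_{p_*}\ge\Lambda^2$. The mean of $\mathrm{Bin}(R,s)$ is at most $(1-\xi+o(1))\mathcal R_{p_*}$, while $M\sim(1-\xi/2)\mathcal R_{p_*}$. Chernoff's inequality bounds $\mathbb P(\mathrm{Bin}(R,s)>M)$ by $e^{-c\Lambda^2}$, with $c>0$ depending only on $\xi$. So the first condition holds too, and the same contradiction follows. ∎

## E Proofs of Theorems 2 and 3

### E.1 Theorem 2: Upper Bound

Take $c_0\ge35$. Then $\alpha\ge\epsilon^4$ in the strongly convex case of Theorem 1. That theorem therefore proves the claim for $\epsilon\ge\epsilon_1:=N^{-1/80}$.

Now let $\epsilon<\epsilon_1$. For large $c_0$ we have $\epsilon_1\le(35\kappa)^{-2}$, so Theorem 1 applies with accuracy $\epsilon_1$. The recentered losses have average $F$, and each has gradient $\nabla F(\tilde x)$ at $\tilde x$. By strong convexity, their value of $\Delta$ is at most $\|\nabla F(\tilde x)\|^2/(2\mu)$. Consequently, under a fresh stationary record and with the exact value of $\nabla F(\tilde x)$, the output $x'$ satisfies
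$$\mathbb E\|\nabla F(x')\|^2\le\kappa\epsilon_1\|\nabla F(\tilde x)\|^2.$$

Condition on everything before the epoch. By Assumption 1(b) and submultiplicativity, the wait brings each chain within $N^{-2}$ of stationarity. The rest of the epoch can thus be coupled to a fresh stationary record, with failure probability at most $1/N$. By (7), each collection under that record fails with probability at most $1/N$.

The anchor's gradient norm never increases. So the next anchor $\tilde x^+$ satisfies
$$\mathbb E\|\nabla F(\tilde x^+)\|^2\le(\kappa\epsilon_1+3/N)\|\nabla F(\tilde x)\|^2\le\sqrt{\epsilon_1}\,\|\nabla F(\tilde x)\|^2.$$
After $\lceil320\ell/\Lambda\rceil=O(\ell/\Lambda)$ epochs, the expected loss gap is at most $\kappa\epsilon^2\Delta\le\epsilon\Delta$. Each epoch takes $O((\sqrt\kappa+1/p)\Lambda)$ rounds, and $\ell/p=O(\Phi)$ in this range. The epochs do not depend on $\epsilon$, so continuing them gives exact linear convergence.

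### E.2 Theorem 2: Lower Bound

By Lemma 6, there is an absolute $c_1$ such that $R^\star\ge\mathcal R_p/2$ whenever $c_1\le\ell\le\Lambda/c_1$. Otherwise, counterexamples for $c_1=1,2,\dots$ would form a sequence violating the lemma. By (5), this gives $R^\star=\Omega(\Phi)$ in that range.

A large $c_0$ ensures $\ell\ge c_1$ and $\Lambda\ge c_1^2$. Monotonicity of $R^\star$ in $\ell$ then extends the bound to all $\ell\le2\Lambda$.

For $\ell\ge2\Lambda$, take $p_i=p$ and independent uniform signs $v_i$. Each unseen client adds $1/N^2$ to the conditional variance of $\bar v$. So $\epsilon\ge(1-p)^R/N$, which gives $R\ge\ell/(4p)\ge\Phi/8$. ∎

### E.3 Theorem 3

Since $p\to0$, we have $\omega\sim2\sqrt p$, and Lemma 6 gives the lower bound.

For the upper bound, take $\alpha,J,\gamma$ from the strongly convex case of Theorem 1. Then $\ell_\alpha\sim\ell=o(\Lambda)$. By Lemma 4 and Section C.3, it suffices to verify (8) and count the rounds. Let $p_0=\alpha/\Lambda^3$.

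*Suppose $p\ge p_0$.* Use count weights with
$$K=\Big\lceil\frac{\ell_\alpha+\log4}{4\sqrt p}\Big\rceil,\qquad \Lambda'=\Lambda-3\ell_\alpha-\log(120K^6),\qquad M=\lceil\mathcal R(K,\Lambda')\rceil.$$
By (2), $\beta_K(p)^2\le\alpha$. Since $\log K=o(\Lambda)$, we have $\Lambda'\sim\Lambda$, and (5) gives $M\le K^2$ eventually. Lemma 3 and (6) then yield
$$\mathbb EW^2\le60M^3e^{\Lambda'}\le\alpha^3N/2.$$
So (8) holds. Moreover $K\sim K_\epsilon$, and $J=o(K)$ because $\kappa p\to0$. The round count $M-1+J$ is therefore $(1+o(1))\mathcal R(K_\epsilon,\Lambda)$.

*Suppose $p<p_0$.* Treat each block of $b=\lceil2p_0/p\rceil$ rounds as one round, in which a client acts at its first appearance. This is again Case 1, with probabilities at least $p_b\sim bp\in[2p_0,3p_0]$. Also $\kappa p_b\to0$, so the previous case applies. It uses $(1+o(1))\ell^2/(16p_b\Lambda)$ blocks, which amounts to
$$(1+o(1))\frac{\ell^2}{16p\Lambda}=(1+o(1))\,\mathcal R(K_\epsilon,\Lambda)$$
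rounds.

The first listed consequence holds because $h(t)/t$ increases strictly and continuously to $h(1)=\log4$. The second follows from Appendix A. ∎

## F Proof of Proposition 4

**Part 1.** Draw the $p_i$ independently and uniformly from $\{p,2p\}$. Put
$$Z_1=\sum_i\mathbb E[W_i\mathbf 1\{p_i=p\}],\qquad Z_2=\sum_i\mathbb E[W_i\mathbf 1\{p_i=2p\}].$$
For a client record with $k\ge1$ appearances, the likelihood ratio of $2p$ to $p$ is
$$2^k\Big(\frac{1-2p}{1-p}\Big)^{R-k}\ge2(1-2pR)\ge\frac32.$$
Since $W_i\ge0$ and $W_i$ vanishes when $k=0$, it follows that $Z_2\ge\frac32Z_1$.

Suppose the mean squared error is always at most $\delta^2$. Apply this with $v_i=\mathbf 1\{p_i=p\}$ and with $v_i=\mathbf 1\{p_i=2p\}$, and average over the $p_i$. This gives $|Z_1-\frac12|\le\delta$ and $|Z_2-\frac12|\le\delta$. Hence $\frac12+\delta\ge\frac32(\frac12-\delta)$, so $\delta\ge1/10$.

**Part 2.** Let $\lceil N/2\rceil$ clients share one random sign and appear together with probability $p$. Let the others hold zero and always appear. The error is at least $(1-p)^R/4\ge7/32$.

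**Part 3.** Let $n=\lfloor1/(2p)\rfloor\ge R$ and $\theta=\pm1$. Each client is independently of one of two types:

- with probability $2/3$, it has value $\theta$ and appears with period $2n$;
- with probability $1/3$, it has value $-\theta$ and appears with period $n$.

Phases are uniform, so the processes are stationary, and all waits are at most $1/p$.

No client appears twice in $R$ rounds. The probability of appearing in a given round with a given sign is $1/(3n)$, whatever $\theta$ is. Thus the law of the estimate does not depend on $\theta$, while $\mathbb E\bar v=\theta/3$. By Jensen's inequality, the error is at least $1/9$ for one of the two signs. ∎
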